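# STATIONARY PLANS FOR CONTROLLED WALKS ON GROUPS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

The problems considered here have a Borel set $S$ of states, a countable set $A$ of acts, a Borel law of motion $q(\cdot\mid s,a)$, and a bounded Borel income $r\ge 0$. We write $r(s,a)$ for the expected income of one day. Plans are Borel measurable, and may use randomization and the whole past. The expected total income of a plan $\pi$ is $I(\pi)$, the optimal return is $u^*=\sup_\pi I(\pi)$, and $u_\beta^*$ is the optimal return under a discount factor $\beta<1$. By [1, theorem 3], $u^*$ is Borel and satisfies the optimality equation.

A Borel map $f:S\to A$ determines a stationary plan $f^{(\infty)}$. Stationary plans are *uniformly adequate* if for every $\epsilon>0$ there is a Borel $f$ with

$$I(f^{(\infty)})\ge(1-\epsilon)u^*\qquad\text{at every state.}\tag{1}$$

More generally, a plan has *finite memory* if it carries an element $m$ of a fixed finite set, chooses the act $a$ from $(s,m)$, and chooses the next memory from $(s,m,a,s')$, where $s'$ is the next state. The first memory may depend on the first state. All these choices are Borel and may be randomized.

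Three earlier results form the background.

RESULT (i) (Blackwell [1], Frid [6]). *If $u^*$ is bounded, then for every probability $p$ on $S$ and every $\epsilon>0$, some stationary plan comes within $\epsilon$ of $u^*$ at $p$-almost every state.* The version in [1] gives this approximation in $p$-mean.

RESULT (ii) (Ornstein [12]). *If $S$ is countable and $u^*$ is finite, stationary plans are uniformly adequate.*

RESULT (iii) (Blackwell and Ramakrishnan [2]). *There is a Borel problem of reaching a goal, with at most three gambles at each state and at most two outcomes to each gamble, in which stationary plans are not uniformly adequate.*

Result (iii) limits the number of ways out of a state, but not the number of ways in. When both are limited, the problem falls apart into countable problems, and (ii) solves each of them. We ask whether these solutions can be chosen in a Borel way.

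The question arises for any walker who can see his whole environment. Let $\Gamma$ be a finitely generated group acting by Borel maps on a Borel set $X$, and let $Q$ be a finite set of *phases*. A *walk on $\Gamma$* is a problem with

$$S=(X\times Q)\cup\{t\},$$

where $t$ is absorbing and yields no income, and where, for some finite $K\subset\Gamma$, each $q(\cdot\mid(x,i),a)$ is concentrated on $(Kx\times Q)\cup\{t\}$. The countable set $\Gamma x\times Q$ is the *orbit* of $x$.

The walk is *elementary* if $A$ is finite, $X=\Sigma^\Gamma$ for a finite alphabet $\Sigma$, with $(\gamma x)(g)=x(\gamma^{-1}g)$, and the rules for moving and earning use only the act, the phase and the symbol $x(1)$. A walker at the site $g$ of an environment $x$ then has $g^{-1}x$ as the first component of his state. Thus a stationary plan may inspect the entire environment, but it has no origin from which to measure position. Dubins, Maitra and Sudderth [5] proved an almost-everywhere theorem like (i) for plans invariant under a group. We are concerned with every state.

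THEOREM 1. *There is an elementary walk on $\mathbb Z^2$ with five symbols, three phases, two acts, transition probabilities $0,\frac12,1$, and total income at most $1$, which has the following property. Given countably many Borel plans with finite memory, there is one environment $x$ such that each given plan $\pi$ satisfies*

$$\inf\{I(\pi)(s): s\text{ is in the orbit of }x,\ u^*(s)=1\}=0.\tag{2}$$

In this walk $S$ is compact, the rules are continuous, and every state except $t$ has at most two successors and at most two predecessors.

There is no such example in one dimension. Recall that a group is *virtually cyclic* if it has a cyclic subgroup of finite index.

THEOREM 2. *If $\Gamma$ is virtually cyclic, stationary plans are uniformly adequate in every walk on $\Gamma$ for which $u^*$ is finite.*

THEOREM 3. *If $\Gamma$ is finitely generated and not virtually cyclic, there is an elementary walk on $\Gamma$ with at most four phases, two acts, transition probabilities $0,\frac12,1$, and total income at most $1$, which has the property in theorem 1.*

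So Ornstein's theorem has a Borel version for all walks on $\Gamma$ exactly when $\Gamma$ is virtually cyclic. Remark (2) gives the corresponding classification of countable Borel equivalence relations.

The example nests ladders like the one in [1, remark 2]. The idea of a new state whose options all lead, at a small loss, to nearly worst states comes from the uncountable counterexamples of [12] and [2]. To keep the construction inside countable orbits we use category in a product of uncountable discrete spaces, a device from Friedman's work on Borel diagonalization [7].

## 2. Proofs

**Proof of theorem 1.** The symbols are *blank, coin, trap, gate, prize*. The phases are *free, committed, climbing*. The acts are *wait* and *commit*. The rules are as follows; the phase changes only where indicated.

| Phase | Symbol at the walker's site | Result |
|---|---|---|
| free | prize | receive 1 and go to $t$ |
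| free | any other | step east, becoming committed if the act is *commit* |
| committed | trap | go to $t$ |
| committed | coin | toss a fair coin: on heads, step north and start climbing; on tails, step east |
| committed | any other | step east |
| climbing | gate or prize | become free without moving |
| climbing | any other | step north |

There is no other income.

*The environments.* A *word* over a set is a function from some $\{-k,\dots,k\}$ into that set. Let $L_0=\{*\}$. For $0<\alpha<\omega_1$, let $L_\alpha$ consist of $*$ and all sequences $(w_1,w_2,\dots)$ of words over $\bigcup_{\xi<\alpha}L_\xi$. Call the elements of $L=\bigcup_{\alpha<\omega_1}L_\alpha$ *letters*. The *rank* of a letter is the least $\alpha$ for which it lies in $L_\alpha$. A countable set of countable ordinals is bounded below $\omega_1$, so every sequence of words over $L$ is a letter. The letters used in its words have smaller rank than it has.

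Give $L$ the discrete topology and $L^{\mathbb Z}$ the product topology, which is completely metrizable. Let $(Tz)_i=z_{i+1}$, and let $[w]$ be the cylinder of all $z$ extending the word $w$. Say that $w$ *occurs at* $j$ if $T^jz\in[w]$. Let $\Omega$ be the set of $z$ satisfying two conditions.

(a) Whenever $z_i=(w_1,w_2,\dots)$, each $w_n$ occurs at arbitrarily large places.

(b) There are arbitrarily long runs of $*$ on both sides of every place, and $z_i\ne*$ for arbitrarily large $i$.

Condition (b) is needed only for theorem 3. For fixed $i,n,k$, the condition that $z_i=*$ or that the $n$-th word of $z_i$ occurs beyond $k$ is open and dense. Condition (b) is likewise a countable intersection of dense open conditions. Hence $\Omega$ is a $T$-invariant dense $G_\delta$. We work in $\Omega$ from now on. Its cylinders form a base, and none of them is meager. Borel sets have the Baire property, so every nonmeager Borel set contains all but a meager part of some cylinder [10, section 8].

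For $z\in\Omega$ and $i<j$ we define a symbol $\kappa_z(i,j)$. If $z_i=*$, it is blank. If $z_i=(w_1,w_2,\dots)$, put $j_0=i$ and recursively define

$$J_n=\{\text{the first $n$ places after $j_{n-1}$ at which $w_n$ occurs}\},\qquad j_n=1+\max J_n.$$

Let $\kappa_z(i,j)$ be a coin for $j\in\bigcup_nJ_n$, a trap for $j\in\{j_1,j_2,\dots\}$, and blank otherwise. Each $\kappa_z(i,j)$ is locally constant in $z$, and $\kappa_{Tz}(i,j)=\kappa_z(i+1,j+1)$.

The environment $e(z)$ has at $(i,i)$ a prize if $z_i=*$ and a gate otherwise. It has $\kappa_z(i,j)$ at $(j,i)$ for $j>i$, and blanks elsewhere. Put $s(z)=(e(z),\text{free})$. Seen from $(j,j)$, the environment $e(z)$ is $e(T^jz)$. The rest of the proof uses only the following three facts.

(A) The map $z\mapsto s(z)$ is Borel, and all the states $s(T^jz)$ lie in one orbit.

(B) If $z_0=*$, the walker at $s(z)$ receives 1 at once.

(C) If $z_0\ne*$, he is at the start of a one-way track, on which $\kappa_z(0,1),\kappa_z(0,2),\dots$ lie ahead of him in that order, possibly separated by blanks. The free and committed rules apply along the track. Heads at a coin $\kappa_z(0,j)$ takes him, without income, to $s(T^jz)$.

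*The optimal return.* We show by induction on the rank of $z_0$ that

$$u^*(s(z))=1\qquad(z\in\Omega).\tag{3}$$

For $z_0=*$ this is (B). Otherwise write $z_0=(w_1,w_2,\dots)$ and fix $n$. Wait until the site corresponding to $j_{n-1}$, and commit there. There are exactly $n$ coins before the next trap, so with probability $1-2^{-n}$ the walker arrives at $s(T^jz)$ for some $j\in J_n$. The letter $z_j=w_n(0)$ has smaller rank than $z_0$. Hence $u^*(s(z))\ge1-2^{-n}$ for every $n$.

*Plans with finite memory.* Fix such a plan $\pi$. Let $V(s,m)$ be its expected income from state $s$ and memory $m$, and put

$$h(z)=\max_mV(s(z),m).$$

Then $h$ is Borel, and $I(\pi)(s(z))\le h(z)\le1$.

Suppose $z_0\ne*$, and start at $s(z)$ with memory $m$. Let $p_n$ be the probability that the walker commits at or after the site corresponding to $j_{n-1}$, and before the one corresponding to $j_n$. In that event he meets at most $n$ coins before a trap, and their indices lie in $J_n$. If he never commits he earns nothing. Therefore

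$$V(s(z),m)\le\sum_np_nb_n(z),\qquad b_n(z)=(1-2^{-n})\max_{j\in J_n}h(T^jz).\tag{4}$$

Since $\sum p_n\le1$ and there are finitely many memories, it follows that, for any $c>0$,

$$b_n(z)<c\ \text{ for all }n\quad\Longrightarrow\quad h(z)<c.\tag{5}$$

Now let

$$c=\inf\{y:\{h<y\}\text{ is not meager}\}.$$

Then $0\le c\le1$, and $\{h<c\}$ is meager. Suppose $c>0$. For each $n$ the Borel set $B_n=\{h<c/(1-2^{-n})\}$ is not meager, so there is a word $w_n$ with $[w_n]\setminus B_n$ meager. The sequence $\lambda=(w_1,w_2,\dots)$ is a letter, and

$$N=\bigcup_{n\ge1}\ \bigcup_{j\in\mathbb Z}T^{-j}\bigl([w_n]\setminus B_n\bigr)$$

is meager. If $z_0=\lambda$ and $z\notin N$, then $T^jz\in B_n$ for every $n$ and every $j\in J_n$. Thus $b_n(z)<c$ for all $n$, and (5) gives $h(z)<c$. So $\{h<c\}$ contains all but a meager part of the cylinder $\{z_0=\lambda\}$, a contradiction. Hence $c=0$.

Consequently, for each $k$ there is a word $w$ such that $[w]\setminus\{h<1/k\}$ is meager. The set of $z$ in which $w$ occurs somewhere is open and dense. Discarding all translates of the meager exceptional set, and letting $k$ vary, we obtain

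$$\inf_jh(T^jz)=0\qquad\text{for all $z$ outside a meager set.}\tag{6}$$

A single $z$ satisfies (6) for all the given plans. By (3), the environment $x=e(z)$ satisfies (2). ∎

**Proof of theorem 2.** We first show that Ornstein's plans can be chosen measurably when the countable problems come with enumerations.

LEMMA 1. *Suppose the states other than $t$ are divided into countable classes, each of which can be left only for $t$. Suppose there are Borel maps $\sigma_1,\sigma_2,\dots$, constant on each class, whose values list that class. If $u^*$ is finite, stationary plans are uniformly adequate. Here $r$ need only be bounded on each class separately.*

*Proof.* Fix $0=\epsilon_0<\epsilon_1<\cdots<\epsilon<1$, and consider one class. Let $\varphi$ be a map from a finite subset of it into $A$. Write $u_\varphi$ for the optimal return when the acts prescribed by $\varphi$ are compulsory. Write $I_\varphi$ for the income from following $\varphi$ until the system first leaves its domain. We choose $\emptyset=\varphi_0\subset\varphi_1\subset\cdots$, with $\sigma_k$ in the domain of $\varphi_k$, so that

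$$u_{\varphi_k}\ge(1-\epsilon_k)u^*\ \text{ on the class},\qquad I_{\varphi_k}(\sigma_k)\ge(1-\epsilon_k)u^*(\sigma_k).\tag{7}$$

Given $\varphi_{k-1}$, take $\epsilon_{k-1}<\epsilon'<\epsilon_k$, and apply (ii) with $\varphi_{k-1}$ compulsory. This gives an extension $g$ of $\varphi_{k-1}$ to the whole class with $I(g^{(\infty)})\ge(1-\epsilon')u^*$. Every finite restriction $\varphi$ of $g$ has $u_\varphi\ge I(g^{(\infty)})$, and $I_\varphi$ increases to $I(g^{(\infty)})$ as the domain exhausts the class. So a sufficiently large restriction satisfies (7).

Code $\varphi$ by a finite set of pairs $(i,a)$, meaning $\varphi(\sigma_i)=a$. For a fixed code, $u_\varphi$ and $I_\varphi$ are Borel functions of the state, being increasing limits of finite-horizon returns. The requirements on $\varphi_k$ are therefore Borel conditions. At each step take the first suitable code in a fixed enumeration. Then $f=\bigcup_k\varphi_k$ is Borel, and $I(f^{(\infty)})\ge I_{\varphi_k}$ for all $k$, which gives (1). ∎

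Now consider a walk on a virtually cyclic group $\Gamma$. Enlarge $K$ to a finite symmetric generating set, and make $X$ a graph by joining $x$ to the points of $Kx$.

LEMMA 2. *There is a finite nonempty $F\subset\Gamma$ with the following property. If $X_0$ meets every $\Gamma$-orbit in $X$ and $Y=FX_0$, then each connected component of $X\setminus Y$ has a finite nonempty set of neighbors in $Y$.*

*Proof.* The set of neighbors is nonempty because orbits are connected and meet $Y$. If $\Gamma$ is finite, take $F=\{1\}$.

Otherwise let $\tau$ generate an infinite cyclic subgroup of finite index. Write each $\gamma$ uniquely as $c\tau^{\ell(\gamma)}$, with $c$ in a finite set $C\ni1$ of coset representatives. There is a $d$ such that left multiplication by an element of $K$ changes $\ell$ by at most $d$. Put

$$F=\{\gamma:|\ell(\gamma)|\le d\}\,C^{-1}.$$

For every $g\in\Gamma$, the set $Fg$ contains all $\gamma$ with $|\ell(\gamma)-\ell(g)|\le d$. Also $|\ell(\gamma)-\ell(g)|\le d'$ for all $\gamma\in Fg$, with $d'$ independent of $g$.

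Fix $x\notin Y$ and let $D=\{g:gx\in X_0\}$, so that $\gamma x\in Y$ exactly when $\gamma\in FD$. A path from $x$ in $X\setminus Y$ has the form $\gamma_0x,\gamma_1x,\dots$, with $\gamma_0=1$, $\gamma_{i+1}\in K\gamma_i$ and $\gamma_i\notin FD$. The numbers $\ell(\gamma_i)$ change by at most $d$ at each step, and stay farther than $d$ from $\ell(D)$. They therefore remain in the maximal interval $J\ni0$ disjoint from $\ell(D)$. A further step into $Y$ ends at a point $\gamma x$ for which $\ell(\gamma)$ lies in $J$ and within $d'$ of $\ell(D)$. Then $\ell(\gamma)$ is within $d'$ of a finite endpoint of $J$, and only finitely many $\gamma$ have this property. ∎

Fix $0<\eta<1$. For $\beta<1$, let $X_0$ be the Borel set of $x$ such that $u_\beta^*\ge(1-\eta)u^*$ throughout $Fx\times Q$. Since $u^*$ is finite and $u_\beta^*\uparrow u^*$ as $\beta\uparrow1$, every orbit meets $X_0$ for some $\beta=1-1/k$, $k\ge2$. Divide $X$ into invariant Borel sets according to the least such $k$, and treat them separately. We may thus suppose that one $\beta$ serves for all orbits. Put $Y=FX_0$ and $G=Y\times Q$.

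Modify the problem as follows: after each day which begins in $G$, and after its income is paid, the system is sent to $t$ with probability $1-\beta$. Let $v$ be the optimal return of the modified problem. It is Borel, $u_\beta^*\le v\le u^*$, and

$$v(s)=\sup_a\Bigl[r(s,a)+\beta\int v\,dq(\cdot\mid s,a)\Bigr]\qquad(s\in G).\tag{8}$$

The principle of optimality, applied in the countable orbit of $s$, gives

$$v(s)=\sup_\pi E_{s,\pi}\bigl[\text{income up to entry into }G+v(\text{state of entry})\bigr]\qquad(s\notin G),\tag{9}$$

where the last term is 0 if $G$ is never entered. The same identity holds with $u^*$ in place of $v$. Since $v\ge(1-\eta)u^*$ on $G$, we conclude that

$$v\ge(1-\eta)u^*\qquad\text{everywhere.}\tag{10}$$

Choose $0<\delta<\eta$ so small that $\theta=(1-\delta)^2>\beta$. On $G$, let $f(s)$ be the first act for which the bracket in (8) is at least $(1-\delta)v(s)$.

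Off $G$, apply lemma 1 to the stopped problem (9). Its classes are the sets $W\times Q$, where $W$ is a component of $X\setminus Y$. By lemma 2, each class has finitely many states of entry into $G$, so income, including the terminal payment $v$, is bounded on each class. To list a class, take the least neighbor $y\in Y$ of $W$ in a fixed Borel linear order of $X$. Then run through the states $(\gamma y,i)$ in a fixed order of $\Gamma\times Q$, keeping those in the class and repeating them if there are finitely many. These lists are Borel and constant on classes. We obtain a Borel $f$ off $G$ which earns at least $(1-\delta)v$ in (9).

For $s\in G$, let $R(s)$ be the expected income under $f^{(\infty)}$, in the original problem, up to the first return to $G$. Let $\Pi(s,\cdot)$ be the possibly defective distribution of the state of return. The two choices of $f$ give

$$\theta v\le R+\beta\,\Pi v\qquad\text{on }G.$$

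Iterating,

$$\theta v\le\sum_{k<n}(\beta/\theta)^k\,\Pi^kR+(\beta/\theta)^n\,\theta\,\Pi^nv.\tag{11}$$

Under any plan the successive values of $u^*$ form a nonnegative supermartingale, so $\Pi^nv\le\Pi^nu^*\le u^*<\infty$. The last term of (11) therefore tends to 0, and

$$I(f^{(\infty)})=\sum_k\Pi^kR\ge\theta v\qquad\text{on }G.$$

Splitting the income at the first entry into $G$ gives $I(f^{(\infty)})\ge\theta(1-\delta)v$ off $G$. By (10), $I(f^{(\infty)})\ge(1-\eta)^4u^*$ everywhere, and $\eta$ was arbitrary. ∎

**Proof of theorem 3.** It suffices to realize (A), (B), (C) on $\Gamma$. A finitely generated group which is not virtually cyclic has one end or infinitely many. In the second case Stallings's theorem [13] implies that it contains a free subgroup of rank two.

Suppose first that $\Gamma$ contains a free group $H=\langle a,b\rangle$. Let $\phi:H\to\mathbb Z^2$ be the homomorphism with $\phi(a)=(1,0)$ and $\phi(b)=(0,1)$. Use the rules of theorem 1, with east and north meaning right multiplication by $a$ and $b$. Place $e(z)(\phi(g))$ at $g\in H$, and blanks off $H$. Seen from any $g\in H$ with $\phi(g)=(j,j)$, this is the environment belonging to $T^jz$. So (A), (B), (C) hold.

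Suppose now that $\Gamma$ has one end. Fix a finite symmetric generating set, and form the Cayley graph, joining $g$ to $g\gamma$ for each generator $\gamma$. Translates will be left translates, and a *ray* is a one-way infinite simple path. We use two properties of this graph.

(E) Any two rays are joined by a path avoiding any prescribed finite set.

(I) For every $b$ there is a $B$ such that every finite set of vertices with at most $b$ outside neighbors has at most $B$ elements.

Property (E) is the meaning of one end. For (I), balls in a group which is not virtually cyclic grow at least quadratically [14]. So the least radius $\rho(n)$ of a ball with at least $n$ elements is $O(\sqrt n)$. By the inequality of Coulhon and Saloff-Coste [3], the boundary of a finite set $W$ has at least a fixed positive multiple of $|W|/\rho(2|W|)$ elements. This tends to infinity with $|W|$.

We replace the rows and columns of the plane by paths. A *frame* on a finite interval $J$ of integers consists of:

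- pairwise disjoint finite directed simple paths $P_i$, $i\in J$, called *masts*, which can be prolonged to pairwise disjoint rays;
- pairwise disjoint directed simple paths $C_{ij}$, for $i<j$ in $J$, called *cables*, where $C_{ij}$ leads from a vertex of $P_i$ to a vertex of $P_j$.

The first vertex of a mast is its *foot*, and the last is its *tip*. We require that the first vertices of $C_{i,i+1},C_{i,i+2},\dots$ come after the foot of $P_i$, in that order. Cables are allowed to meet masts anywhere.

LEMMA 3. *Given frames on adjacent intervals $J_1<J_2$, there is a frame on $J_1\cup J_2$ extending a translate of each: the old cables are retained, and the old masts are proper initial segments of the new ones.*

*Proof.* For $l=1,2$, let $H_l$ be the set of vertices on the masts of frame $l$, and let $E_l$ be the set of their tips. Put $k=|E_1|+|E_2|$, and take $B$ from (I) for $b=k+|H_1|+|H_2|$. Translate the frames so that $H_1$ and $H_2$ are more than $2B$ apart. Delete from the Cayley graph all mast vertices other than tips, and call the remaining graph $\mathcal G$.

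Suppose that a set $D$ of fewer than $k$ vertices meets every ray of $\mathcal G$ starting at a tip. Let $W_l$ be the set of vertices reachable from $E_l\setminus D$ in $\mathcal G\setminus D$. By König's lemma $W_l$ is finite. Its outside neighbors in the Cayley graph lie in $D\cup H_1\cup H_2$, so $|W_l|\le B$.

Consider disjoint prolongations of the masts of frame $l$, starting from the tips. Each has a first vertex outside $W_l$. This vertex is within distance $B$ of $E_l$, so it is not on a mast of the other frame. It is not in $H_l\setminus E_l$ either. It therefore belongs to $\mathcal G$, and the definition of $W_l$ forces it to lie in $D$. Thus $D$ has at least $|E_l|$ vertices within distance $B$ of $E_l$, for each $l$. These two sets of vertices are disjoint, so $|D|\ge k$, a contradiction.

By Menger's theorem, $\mathcal G$ contains $k$ disjoint paths from the tips to the complement of any given ball. By local finiteness and König's lemma, it contains $k$ disjoint rays from the tips. Prolong the masts along them.

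Now add the missing cables $C_{ij}$, $i\in J_1$, $j\in J_2$, in lexicographic order. By (E), each can be chosen to avoid the old masts, all earlier cables, and the initial part of the $i$-th ray containing the first vertices of the earlier cables from that ray. Finally cut each ray beyond its old tip and beyond all endpoints of cables on it. ∎

Fix one outcome of lemma 3 for each pair of frames, in a way which is unaffected by shifting all indices. For $z\in\Omega$ and $m\ge0$, put

$$\Delta_m(z)=\{i:z_{i+1}=\cdots=z_{i+m}=*\},$$

so that $\Delta_0(z)=\mathbb Z$. By (b), these sets are unbounded in both directions and decrease to the empty set. An *$m$-block* is an interval $(i,i']$ between consecutive members of $\Delta_m(z)$. Each $(m+1)$-block is a union of finitely many consecutive $m$-blocks, and every finite interval lies in some block.

Give each 0-block the frame whose only mast is the single vertex $1$. Give each $(m+1)$-block the frame obtained by combining the frames of its $m$-blocks, from left to right, by lemma 3. Let $\Phi_m(z)$ be the frame of the $m$-block containing 0, translated so that the foot of $P_0$ is $1$. It is locally constant in $z$, and $\Phi_{m+1}(z)$ equals or extends it.

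The blocks containing 0 grow infinitely often, and every combination lengthens every mast. So the union $\Phi(z)$ of these frames consists of disjoint rays $P_i$, $i\in\mathbb Z$, and disjoint cables $C_{ij}$ for all $i<j$. Let $g_j$ be the foot of $P_j$. Since 0 and $j$ eventually lie in the same block,

$$\Phi(T^jz)=g_j^{-1}\Phi(z),\qquad\text{with all indices lowered by }j.\tag{12}$$

Form an environment by recording the following at each vertex.

- On a mast, record the generators leading to the next vertex and, except at the foot, to the previous one.
- At the foot of $P_i$, record a prize if $z_i=*$, and a gate otherwise.
- On a cable, record the generator leading to the next vertex, or a mark that the cable ends.
- At the first vertex of $C_{ij}$, record $\kappa_z(i,j)$.

A vertex is on at most one mast and at most one cable, so the alphabet is finite. The record at each vertex is the eventual value of records read from $\Phi_m(z)$, hence is a Borel function of $z$.

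Free and committed walkers move outward along the mast, under the rules of theorem 1. On heads the walker enters a third phase, in which he follows the cable to its end. In a fourth phase he then follows the mast back to its foot, where he becomes free. In an environment lacking a required instruction, he goes to $t$.

Because masts are disjoint, the only symbols $\kappa_z(\cdot,\cdot)$ on $P_0$ are $\kappa_z(0,1),\kappa_z(0,2),\dots$, and they appear in that order. Heads at $\kappa_z(0,j)$ leads to $g_j$. By (12), the environment seen from there is the one belonging to $T^jz$. Thus (A), (B), (C) hold. ∎

## 3. Remarks

(1) Neither measurability nor finiteness of memory can be dropped from theorem 1. Applying (ii) on each orbit, with the axiom of choice, gives a possibly nonmeasurable $f$ satisfying (1). A Borel plan which remembers one integer is also enough. It stores the first $k$ for which $u^*_{1-1/k}>u^*-\epsilon$ at the initial state, and thereafter follows an optimal stationary plan for the discount factor $1-1/k$.

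(2) Let $E$ be a Borel equivalence relation on $X$ with countable classes. It is *smooth* if some Borel set meets each class exactly once. Consider the problems on $X\cup\{t\}$ with finite $u^*$ in which an $E$-class can be left only for $t$. *Stationary plans are uniformly adequate in all these problems if and only if $E$ is smooth.*

If $E$ is smooth, the Lusin–Novikov theorem [10, theorem 18.10] supplies the lists required in lemma 1. Suppose it is not. The relation of lying in the same orbit in the walk of theorem 1 is induced by a Borel action of $\mathbb Z^2\times\mathbb Z/3$, so it is hyperfinite [9]. Every hyperfinite relation has an injective Borel reduction to the relation $E_0$ of eventual equality of binary sequences [4], and $E_0$ has an injective Borel reduction to every nonsmooth Borel equivalence relation [8]. Carry the walk into $X$ by the composite map, and send all points outside its Borel image directly to $t$, without income. In this problem stationary plans are not uniformly adequate.

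In particular, there is a counterexample which moves along the orbits of an irrational rotation of the circle. So the bound on the length of steps is essential in theorem 2.

(3) The last remark of [1] asks whether the existence of an optimal plan implies the existence of a stationary one. Orkin [11] obtained one which is optimal almost everywhere for a given measure. *For a walk on a virtually cyclic group with finite $u^*$, if some plan is optimal at every state, then so is some Borel stationary plan.*

Call an act *conserving* at $s$ if it attains the supremum in the optimality equation. An optimal plan almost surely uses only conserving acts. So every state has one, and replacing each other act by the first conserving act leaves $u^*$ unchanged. Theorem 2 then gives a conserving $f$ with $I(f^{(\infty)})\ge u^*/2$. If $P$ is its transition operator,

$$u^*-I(f^{(\infty)})=P^n\bigl(u^*-I(f^{(\infty)})\bigr)\le P^nI(f^{(\infty)})\longrightarrow0,\tag{13}$$

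since the last expression is the tail of a convergent series.

(4) The phases in theorem 1 allow routes to cross. We do not know whether there is such an example on $\mathbb Z^2$ with one phase and nearest-neighbor steps. Nor do we know whether, in the walk of theorem 1, a stationary plan drawn once at random, independently of the initial state, can have expected income uniformly close to $u^*$.
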